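# The Exact Exploitability Frontier of Payment-Free Resource Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what a deterministic mechanism without payments can promise every agent if a misreport may raise an agent's utility by a factor of at most $1+\epsilon$. We measure the promise as a fraction of the agent's proportionally fair utility, and determine the best fraction for every $\epsilon$. (i) For linear utilities with private demands, and for all separable concave utilities, it is exactly $\epsilon$ on $[0,1]$. (ii) For general concave utilities the frontier jumps: it is $0$ for $\epsilon<1/3$ and $\epsilon$ for $1/3\le\epsilon\le1$. One explicit mechanism attains both frontiers. (iii) Partial Allocation, the usual truthful baseline, is not truthful when demands are private. Its incentive ratio is exactly $e^{1/e}$, and the same proof closes a known gap in cake cutting.

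## 1 INTRODUCTION

A supplier who cannot charge for resources has to balance welfare against the agents' incentive to misreport. Zeng et al. (2023) study this balance for agents with private values and private demands. They train a neural mechanism under a constraint on *exploitability*, the largest gain from a misreport, and trace an empirical frontier between the Proportional Fairness (PF) and Partial Allocation (PA) mechanisms. We are interested in the limit on such a trade-off over all deterministic mechanisms, learned or hand-designed. *When demands are private, how much of its PF utility can every agent be guaranteed at a given level of exploitability?*

### 1.1 Main Contribution

We call the guaranteed fraction of PF utility the *share* of a mechanism.

- We introduce the **Externality Cap** mechanism. For all separable concave utilities and all agent weights, it has share $\epsilon$ and relative exploitability at most $\epsilon$.
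- We prove that this is optimal already for linear utilities with demands, even if exploitability is only measured in expectation over a known i.i.d. distribution. In particular, exact incentive compatibility allows only a share of $O(1/N)$ with $N$ agents. Without demands, it allows $1/e$.
- For general concave utilities, we show that the same mechanism is optimal when $\epsilon\ge1/3$, and that no constant share is possible when $\epsilon<1/3$.
- We determine the exploitability of PA exactly. We also extend this result and the new mechanism to cake cutting.

### 1.2 Related Literature

***Exactly Truthful Mechanisms.*** Cole et al. (2013) introduce PA, which discards resources in the spirit of money burning (Hartline and Roughgarden 2008). For utilities homogeneous of degree one, they prove that PA is truthful and has share $1/e$. They also show that no truthful mechanism has share above $(N+1)/(2N)$. Demands break homogeneity, so their guarantee does not cover our setting.

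***Incentive Ratios.*** The incentive ratio is one plus the relative exploitability. For PF it equals 2 with linear utilities (Chen et al. 2012). Aziz et al. (2026) prove the same value for concave utilities in budget division. Garg et al. (2025) show that, for concave utilities, PF gives each agent half the utility it could afford at the PF prices.

The closest work is Bei et al. (2023). For linear utilities and $c\in[0,1]$, they obtain incentive ratio $2^{1-c}$ with share $e^{-c}$, and they bound the share above by $(1+\epsilon)/2$. In cake cutting their interpolation is randomized except at PF itself, and they place the incentive ratio of PA in $[e^{1/e},e]$. To our knowledge, no deterministic mechanism with $\epsilon<1$ and constant share had been established for private demands or for cake cutting.

***Learned Mechanisms.*** ExS-Net (Zeng et al. 2023) and RPF-Net (Zeng et al. 2025) are deterministic mechanisms trained under a bound on expected exploitability. The accompanying theory concerns generalization. Both papers treat PA as a baseline with zero exploitability.

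## 2 ALLOCATION WITHOUT PAYMENTS

There are $N$ agents with public weights $w_i>0$, and $M$ divisible resources with budgets $b\in\mathbb R_{>0}^M$. An allocation consists of bundles $a_i\in\mathbb R_+^M$ with $\sum_i a_i\le b$. We use three nested classes of utilities.

- $\mathsf{Con}$ contains all continuous, concave, nondecreasing $u:\mathbb R_+^M\to\mathbb R_+$ with $u(0)=0$.
- $\mathsf{Sep}$ contains the sums $u(y)=\sum_m u_m(y_m)$ of such functions of one variable.
- $\mathsf{Cap}$ contains the utilities of Zeng et al. (2023), namely $u(y)=\sum_m v_m\min\{y_m,x_m\}$ with values $v_m>0$ and demands $x_m\ge0$.

A mechanism $f$ on a class $\mathcal U$ is a deterministic map from profiles in $\mathcal U^N$ to allocations. It may discard resources, and it may depend on $N,M,b,w$ and on a prior.

The Nash social welfare (NSW) of an allocation is $\prod_i u_i(a_i)^{w_i}$. Agents with $u_i(b)=0$ are omitted from all products, and the mechanisms defined below give them nothing. A maximizer $a^\star$ of NSW is a PF allocation (Kelly 1997). The utilities $u_i^\star=u_i(a_i^\star)$ are positive, and they are unique by strict concavity of the logarithm.

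**Definition 1 (Share).** A mechanism has share $\alpha\in[0,1]$ if $u_i(f_i(u))\ge\alpha u_i^\star$ for all profiles $u$ and agents $i$.

This is the benchmark of Cole et al. (2013) and Bei et al. (2023). It implies that the weighted geometric mean of utilities is at least $\alpha$ times the optimum.

**Definition 2 (Relative Exploitability).** Let
$$\mathbf{expl}_i(f,u)=\sup_{u_i'\in\mathcal U}u_i\big(f_i(u_i',u_{-i})\big)-u_i\big(f_i(u)\big).$$
A mechanism has relative exploitability at most $\epsilon$ if $\mathbf{expl}_i(f,u)\le\epsilon\,u_i(f_i(u))$ for all $u$ and $i$.

**Definition 3 (Frontier).** The frontier $\alpha_{\mathcal U}(\epsilon)$ is the supremum of all $\alpha$ such that, for every $N,M,b,w$, some mechanism on $\mathcal U$ has share $\alpha$ and relative exploitability at most $\epsilon$.

### 2.1 Existing Mechanisms

Let $P_i(z)$ be the largest value of $\prod_{j\ne i}u_j(a_j)^{w_j}$ subject to $\sum_{j\ne i}a_j\le z$. The *externality* of giving a bundle $y\in[0,b]$ to agent $i$ is
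$$c_i(y)=\frac1{w_i}\log\frac{P_i(b)}{P_i(b-y)}\in[0,\infty].$$
Up to the weight, this is the VCG price of $y$ for logarithmic utilities, a connection pointed out by Cole et al. (2013). The function $c_i$ does not depend on the report of agent $i$. We write $c_i^\star=c_i(a_i^\star)$.

1. *Proportional Fairness* gives agent $i$ the bundle $a_i^\star$.
2. *Partial Allocation* gives agent $i$ the bundle $e^{-c_i^\star}a_i^\star$.

With private demands, an agent can undo the scaling in PA by asking for more than it needs. For example, let two agents of equal weight share one unit of one resource, with demands $1/4$ and $1$. The first receives $\frac34\cdot\frac14=\frac3{16}$ when truthful. By reporting demand $1/2$, it receives $\frac12\cdot\frac12=\frac14$ and gains a third.

## 3 CAPPING THE EXTERNALITY

We give each agent an allowance $\epsilon\in[0,1]$ of externality, and let it keep the best part of its PF bundle that fits within the allowance.

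> **Mechanism: Externality Cap ($\mathrm{EC}_\epsilon$)**
>
> (1) Compute a PF allocation $a^\star$ for the reported utilities.
>
> (2) Give each agent $i$ a bundle in
> $$\arg\max\{u_i(y):\ 0\le y\le a_i^\star,\ \ c_i(y)\le\epsilon\}.$$
>
> (3) Withhold whatever is left.

Ties may be broken arbitrarily. The outcome is feasible because every bundle lies below $a_i^\star$. Step (2) is a convex program once the other agents' bundles are added as variables, so the mechanism solves $2N+1$ convex programs in total.

Every report leads to a bundle with $c_i(y)\le\epsilon$. A misreport can therefore help only by changing the constraint $y\le a_i^\star$. If $c_i^\star\le\epsilon$, the agent already has its full PF utility, and its unused allowance is worth at most $\epsilon u_i^\star$. If $c_i^\star>\epsilon$ and utilities are separable, we show that a best bundle within the allowance already lies below $a_i^\star$. Such an agent cannot gain at all.

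## 4 FRONTIER BOUNDS

All proofs are in the supplementary materials.

**Theorem 1 (Exact Frontier).** *For every $\epsilon\in[0,1]$,*
$$\alpha_{\mathsf{Cap}}(\epsilon)=\alpha_{\mathsf{Sep}}(\epsilon)=\epsilon,\qquad
\alpha_{\mathsf{Con}}(\epsilon)=\begin{cases}0,&\epsilon<1/3,\\ \epsilon,&\epsilon\ge1/3.\end{cases}$$
*Wherever the frontier is positive, $\mathrm{EC}_\epsilon$ attains it. The upper bounds hold with equal weights.*

The jump comes from a chain of imitations. Without separability, one type of agent can force the mechanism to offer it a larger bundle by threatening to imitate a second type. A third type can then imitate the first, and so on. We construct a chain in which the forced quantity evolves as $t\mapsto(1+t)^2/(4(1+\epsilon))$. Starting from zero, it passes the sustainable level $\epsilon$ exactly when $\epsilon<1/3$.

The bound for $\mathsf{Cap}$ follows from a stronger statement about expected additive exploitability, the quantity constrained when ExS-Net is trained.

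**Theorem 2 (Expected Exploitability).** *Let $N,L,T\ge2$ be integers, let $M=LT$, and let all budgets and weights be 1. There is a distribution $F$ on $\mathsf{Cap}$ such that every mechanism on $\mathsf{Cap}$ with share $\alpha$ satisfies, for $u\sim F^N$,*
$$\frac1N\sum_i\mathbb E\,\mathbf{expl}_i(f,u)\ge\Big(\alpha-\frac2T\Big)\Big(1-\frac1L\Big)-\frac LN,
\qquad
\frac1N\sum_i\mathbb E\,u_i(f_i(u))\le1+\frac LN .$$

The proof uses only demands in $[0,1]$ and values in $[1/T,2N]$. For a mechanism with relative exploitability at most $\epsilon\le1$, the two inequalities give
$$\alpha\le\frac2T+\frac L{L-1}\Big(\epsilon+\frac{2L}N\Big).\tag{1}$$
Equal division is truthful and has share $1/N$. Hence, for $N$ agents and an unrestricted number of resources, the best share on $\mathsf{Cap}$ or $\mathsf{Sep}$ is $\Theta(\epsilon+1/N)$, by taking $L=2$. It is also $\epsilon+O(N^{-1/2})$, by taking $L=\lceil\sqrt N\rceil$.

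## 5 COMPARISON WITH THE BASELINES

PF is the endpoint $\epsilon=1$ of the frontier. PA lies strictly inside it.

**Theorem 3 (Exploitability of PA).** *On $\mathsf{Con}$, PA has share $1/e$ and relative exploitability at most $e^{1/e}-1$. No smaller bound on its exploitability holds for all $N$, even on $\mathsf{Cap}$ with one resource.*

Thus PA has relative exploitability about $0.445$. Since $1/e>1/3$, the mechanism $\mathrm{EC}_{1/e}$ obtains the same share on all of $\mathsf{Con}$ with the optimal value $1/e\approx0.368$.

**Corollary 1 (Cake Cutting).** *Consider cake cutting with piecewise constant densities and free disposal. For every $\epsilon\in[0,1]$, there is a deterministic mechanism with share $\epsilon$ and incentive ratio at most $1+\epsilon$. The incentive ratio of PA in this model is exactly $e^{1/e}$.*

## 6 CONCLUSION & FUTURE DIRECTIONS

With private demands, a deterministic mechanism must tolerate some exploitability to promise every agent a constant share, and the two quantities trade one for one. This supports the choice of Zeng et al. (2023) to relax incentive compatibility.

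Our upper bounds concern worst-case guarantees to individual agents, over all ranges of values. They do not preclude high average NSW on a given distribution, where $\mathrm{EC}_\epsilon$ may withhold much more than necessary. They also use determinism: awarding $a_i^\star$ with probability $e^{-c_i^\star}$ is truthful in expectation, by the argument of Cole et al. (2013). We do not determine the frontier for aggregate NSW, or whether the trade-off in Corollary 1 is optimal for cake cutting.

---

# Supplementary Materials

## A PROOFS OF THE FRONTIER BOUNDS

### A.1 Preliminaries

An agent with $u_i(b)=0$ has utility zero in every outcome, so we only consider the other agents. Each $\log u_j$ is concave, so mixing optimal allocations shows that $\log P_i$ is concave. Hence $c_i$ is convex and nondecreasing, with $c_i(0)=0$. Its sublevel sets are projections of compact sets of allocations, so the maximum in step (2) of $\mathrm{EC}_\epsilon$ exists. For $t\in[0,1]$ and $c_i(y)<\infty$,
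$$u_i(ty)\ge t\,u_i(y),\qquad c_i(ty)\le t\,c_i(y).\tag{2}$$

The first lemma is a nonlinear-price form of the first-order argument behind the factor 2 of Garg et al. (2025). The bound $c_i^\star\le1$ is due to Cole et al. (2013); see Aziz et al. (2026) for concave utilities.

**Lemma 1.** *On $\mathsf{Con}$, every $y\in[0,b]$ satisfies*
$$u_i(y)\le\big(1+c_i(y)-c_i^\star\big)\,u_i^\star .$$
*In particular, $c_i^\star\le1$.*

*Proof.* The largest NSW among allocations with $a_i=y$ is $u_i(y)^{w_i}P_i(b-y)$. Thus $a_i^\star$ maximizes $\log u_i-c_i$, and $c_i^\star$ is finite. Assume $c_i(y)<\infty$, and compare $a_i^\star$ with $(1-t)a_i^\star+ty$ for $0<t<1$. Concavity of $u_i$ and convexity of $c_i$ give
$$\log\Big(1+t\big(u_i(y)/u_i^\star-1\big)\Big)\le t\big(c_i(y)-c_i^\star\big).$$
Divide by $t$ and let $t\to0$. The last claim is the case $y=0$. ∎

The second lemma is the only place where separability is needed. Its proof uses the path and cycle exchanges familiar from generalized flows.

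**Lemma 2.** *On $\mathsf{Sep}$, suppose that $c_i(y)\le\epsilon<c_i^\star$. Then some bundle $y'\le a_i^\star$ has $c_i(y')\le\epsilon$ and $u_i(y')\ge u_i(y)$.*

*Proof.* Write $A=a^\star$. Let $\mathcal C$ be the set of allocations $C$ with
$$u_i(C_i)\ge u_i(y),\qquad\prod_{j\ne i}u_j(C_j)^{w_j}\ge e^{-w_i\epsilon}P_i(b).$$
This set is nonempty and compact, and each member has $c_i(C_i)\le\epsilon$. Choose $C\in\mathcal C$ closest to $A$ in $\ell_1$ distance. It suffices to show that $C_i\le A_i$.

**i.) The exchange graph.** Agent $j$ has a *surplus* of $m$ if $C_{j,m}>A_{j,m}$, and a *deficit* if $C_{j,m}<A_{j,m}$. In either case, let $\sigma_{j,m}\ge0$ be the slope of the chord of $u_{j,m}$ between these two quantities. Draw an arc $j\to\ell$ labelled $m$ whenever $j$ has a surplus of $m$ and $\ell$ has a deficit of $m$.

Suppose $j$ has a surplus of $m$. Then $\sigma_{j,m}>0$, since otherwise removing the surplus gives a closer member of $\mathcal C$. Therefore $A$ exhausts $m$, since otherwise raising $A_{j,m}$ increases NSW. So some agent $\ell$ has a deficit of $m$. Every such agent has $\sigma_{\ell,m}>0$, since otherwise moving a little of $m$ from $\ell$ to $j$ improves $A$.

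Suppose instead that $\ell$ has a deficit of $m$. Then $C$ exhausts $m$, since otherwise raising $C_{\ell,m}$ gives a closer member of $\mathcal C$. So some agent has a surplus of $m$.

Thus every agent with a surplus has an outgoing arc, every agent with a deficit has an incoming arc, and both slopes on every arc are positive.

**ii.) Exchanges.** Take a simple path or cycle. On each arc, move a small positive amount of its resource from the tail to the head. Let $d$ be the resulting change, and put $\Delta_j=\sum_m\sigma_{j,m}d_{j,m}$, summed over the changed entries.

For small amounts, $C+d$ and $A-d$ are allocations whose entries lie between those of $C$ and $A$. Moreover, $C+d$ is strictly closer to $A$ than $C$ is. A concave function lies above its chords, so
$$u_j(C_j+d_j)\ge u_j(C_j)+\Delta_j,\qquad u_j(A_j-d_j)\ge u_j^\star-\Delta_j.\tag{3}$$
Because the slopes are positive, we can choose the amounts one after another so that $\Delta_j=0$ at all interior vertices of a path, or at all but one vertex of a cycle.

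**iii.) There are no cycles.** Let $j$ be the exceptional vertex of a cycle. If $\Delta_j\ge0$, then $C+d\in\mathcal C$, contradicting the choice of $C$. If $\Delta_j<0$, then $A-d$ has larger NSW than $A$, which is also impossible.

**iv.) Agent $i$ has no surplus.** Suppose it has one. It must also have a deficit, because $C_i\ge A_i$ would imply $c_i(C_i)\ge c_i^\star>\epsilon$. So $i$ is an interior vertex of a maximal path. The first vertex $j$ of this path has no deficit, and the last vertex $\ell$ has no surplus.

Exchange along the path, and write $\Delta_j=-p$ and $\Delta_\ell=q$ with $p,q>0$. We have $A_j-d_j\le C_j$ and $C_\ell+d_\ell\le A_\ell$, so (3) gives
$$u_j(C_j)\ge u_j^\star+p,\qquad 0<u_\ell(C_\ell)\le u_\ell^\star-q.$$
Passing from $C$ to $C+d$ does not hurt agent $i$. It multiplies the other agents' product by at least
$$\Big(1-\frac p{u_j(C_j)}\Big)^{w_j}\Big(1+\frac q{u_\ell(C_\ell)}\Big)^{w_\ell}
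\ge\Big(1+\frac p{u_j^\star}\Big)^{-w_j}\Big(1-\frac q{u_\ell^\star}\Big)^{-w_\ell}\ge1 .$$
The last inequality follows from (3), because $A-d$ cannot have larger NSW than $A$. Hence $C+d\in\mathcal C$, a contradiction. ∎

### A.2 Proof of Theorem 2

As in the impossibility proof of Cole et al. (2013), agents with a favorite resource will imitate an indifferent agent. The new ingredient is a tiny demand for the favorite, so that the imitation loses none of its value.

Put $\delta=1/(2N)$. For $g\in[M]$, and for $S\subseteq[M]$ with $|S|=T$, define on $[0,1]^M$
$$\tau_g(y)=\min\{y_g/\delta,1\}+\frac1T\sum_{m\ne g}y_m,\qquad\pi_S(y)=\frac1T\sum_{m\in S}y_m .$$
Both belong to $\mathsf{Cap}$. Let $F$ choose $\tau_g$ with $g$ uniform in $[M]$.

**i.) If agent $i$ reports $\pi_S$ and each $j\ne i$ reports some $\tau_{g_j}$, then $u_i^\star\ge1-1/T$.**

First, $u_j^\star\ge1$ for every $j\ne i$. Otherwise $j$ holds less than $\delta$ of $g_j$. This resource must then be exhausted, so another agent $\ell$ holds at least $1/N$ of it. Move a small amount $\eta$ from $\ell$ to $j$. Agent $\ell$ keeps at least $(1-N\eta)a_\ell^\star$, so by (2) NSW is multiplied by at least $(1-N\eta)(1+2N\eta)>1$. This is a contradiction.

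Now suppose $u_i^\star<1$. Every resource in $S$ is exhausted, since $i$ would gain from any remainder. No agent $j\ne i$ holds any resource of $S\setminus\{g_j\}$: moving a small amount $\eta$ to $i$ would multiply NSW by
$$\Big(1+\frac\eta{Tu_i^\star}\Big)\Big(1-\frac\eta{Tu_j^\star}\Big)>1 .$$
If $g_j\in S$, then $j$ holds at most $\delta$ of it, since any excess is useless to $j$. The other agents therefore hold at most $N\delta<1$ units of $S$ in total, which proves the claim.

**ii.) Most favorites allow a good misreport.** We may assume $\alpha-2/T\ge\delta$, since otherwise the claimed lower bound is negative. Fix $i$ and the other agents' types. Call $g$ *exposed* if some report gives $i$ a bundle $y$ with $\tau_g(y)\ge1+\alpha-2/T$.

By step i, the report $\pi_S$ yields a bundle with $\pi_S(y)\ge\alpha-1/T\ge\delta$. Hence $y_g\ge\delta$ for some $g\in S$, and
$$\tau_g(y)\ge1+\pi_S(y)-1/T\ge1+\alpha-2/T .$$
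So every set of $T$ resources contains an exposed one, and fewer than $T$ resources are unexposed. The favorite $g_i$ is independent of the other types. It is therefore exposed with probability at least $1-1/L$.

**iii.) The budget cannot compensate everyone.** Let $Q_i=\frac1T\sum_m f_{i,m}(u)$. Feasibility gives $\sum_iQ_i\le L$, and truthful utility is at most $1+Q_i$. This proves the second inequality of the theorem. Since exploitability is nonnegative, we also have
$$\mathbf{expl}_i(f,u)\ge(\alpha-2/T)\,\mathbf 1\{g_i\text{ is exposed}\}-Q_i .$$
Taking expectations and averaging over $i$ proves the first. ∎

### A.3 Proof of Theorem 1

**Proposition 1.** *The mechanism $\mathrm{EC}_\epsilon$ has share $\epsilon$ on $\mathsf{Con}$. Its relative exploitability is at most $\epsilon$ on $\mathsf{Sep}$, and also on $\mathsf{Con}$ when $\epsilon\ge1/3$.*

*Proof.* Fix agent $i$ and the other reports. Starred quantities refer to the truthful profile. Every report gives $i$ a bundle $y$ with $c_i(y)\le\epsilon$, so by Lemma 1,
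$$u_i(y)\le(1+\epsilon-c_i^\star)\,u_i^\star.\tag{4}$$
If $c_i^\star\le\epsilon$, truthful utility is $u_i^\star$, and all claims follow.

Suppose $c_i^\star>\epsilon$. By (2), the bundle $(\epsilon/c_i^\star)a_i^\star$ is admissible in step (2) of the mechanism. Truthful utility is thus at least $(\epsilon/c_i^\star)u_i^\star\ge\epsilon u_i^\star$. On $\mathsf{Sep}$, Lemma 2 shows that it is also at least $u_i(y)$. On $\mathsf{Con}$ with $\epsilon\ge1/3$, inequality (4) bounds the ratio of $u_i(y)$ to truthful utility by
$$\frac{c_i^\star(1+\epsilon-c_i^\star)}\epsilon\le\frac{(1+\epsilon)^2}{4\epsilon}\le1+\epsilon .\qquad∎$$

**Proposition 2.** *Let $0\le\epsilon<1/3$ and $\alpha>0$. There are $N,M,b$ such that, with equal weights, no mechanism on $\mathsf{Con}$ has share $\alpha$ and relative exploitability at most $\epsilon$. The number $M$ depends only on $\epsilon$.*

*Proof.* We may assume $\alpha\le1/3$. Define
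$$t_0=0,\qquad s_k=\frac{1+t_{k-1}}2,\qquad t_k=\frac{s_k^2}{1+\epsilon}.$$
Whenever $t_{k-1}\le\epsilon$,
$$t_k-t_{k-1}=\frac{(1-t_{k-1})^2-4\epsilon t_{k-1}}{4(1+\epsilon)}\ge\frac{(1-\epsilon)^2-4\epsilon^2}{4(1+\epsilon)}=\frac{1-3\epsilon}4>0 .$$
So there is a first index $K\ge1$ with $t_K>\epsilon$. We stop the recursion there, and note that $1/2\le s_k<1$ for $1\le k\le K$.

**i.) The instance.** Let $R$ be a large integer, and set $N=R^{2K+2}$ and $s_{K+1}=1/N$. There is a *main resource* with budget $R^{2K+1}$. There are also *keys* $0,\dots,K$, where key $k$ has budget $R^{2k+1}$. Write a bundle as $(z,y_0,\dots,y_K)$, where $z$ is the main resource. Define the types
$$\begin{aligned}
u^0&=\min\{y_0,1\},\\
u^k&=\min\Big\{\frac{y_{k-1}}\alpha+\min\Big\{\frac z{s_k},y_k\Big\},\ 1-s_k+z\Big\}\qquad(1\le k\le K),\\
u^{K+1}&=\min\Big\{\frac z{s_{K+1}},\ 1-s_{K+1}+z\Big\}.
\end{aligned}$$
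All belong to $\mathsf{Con}$.

Suppose a mechanism with the stated guarantees exists for every $R$. Draw types independently, giving type $k$ probability $R^{2k}/N$ for $1\le k\le K$ and type $K+1$ the remaining probability $1-O(R^{-2})$. Independently choose a uniform agent $I$. Let
$$B^k=(Z^k,Y_0^k,\dots,Y_K^k)$$
be the bundle that $I$ receives when it reports type $k$ and the others report their drawn types. Below, $o_P(1)$ denotes a term that tends to zero in probability as $R\to\infty$.

By independence, the expected total bundle given to agents of type $k$ is $N\Pr[\text{type }k]\,\mathbb E B^k$. The budgets therefore imply
$$\mathbb E\,Y_{k-1}^k\le1/R\quad(1\le k\le K),\qquad\mathbb E\,Z^{K+1}=O(1/R).\tag{5}$$

**ii.) With probability tending to one, $Y_0^0\ge\alpha$.** Let $k(j)$ be the type of agent $j\ne I$, and let $n_k$ count these agents of type $k$. By Markov's inequality, with probability $1-O(1/R)$ we have $n_k\le R^{2k+1}/(2K)$ for all $1\le k\le K$. On this event,
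$$\sum_{j\ne I}s_{k(j)}\le1+\sum_{k=1}^Kn_k\le R^{2K+1}\le N-1 .$$
So some $\zeta\in[0,1]$ satisfies $\sum_{j\ne I}(s_{k(j)}+\zeta)=R^{2K+1}$.

Give each $j\ne I$ the amount $s_{k(j)}+\zeta$ of the main resource, together with two units of key $k(j)$ if $k(j)\le K$. Give $I$ one unit of key $0$. This allocation is feasible. Agent $I$, with type $0$, has its maximum utility 1, and every other agent has utility $1+\zeta$.

In any allocation, the bound $u^k\le1-s_k+z$ shows that the other agents' utilities sum to at most $(N-1)(1+\zeta)$. By the AM–GM inequality, their product is at most $(1+\zeta)^{N-1}$. The allocation above therefore maximizes NSW, so $u_I^\star=1$. The share guarantee gives $Y_0^0\ge\alpha$.

**iii.) The chain of imitations.** We show by induction on $k=0,\dots,K$ that
$$Z^k\ge t_k-o_P(1),\qquad\Pr[Y_k^k\ge\alpha]\to1.\tag{6}$$
Step ii is the case $k=0$. If (6) holds for $k-1$, then type $k$ can imitate type $k-1$ and obtain
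$$u^k(B^{k-1})\ge\min\{1,\ 1-s_k+t_{k-1}\}-o_P(1)=s_k-o_P(1).$$
The bound on exploitability forces $u^k(B^k)\ge s_k/(1+\epsilon)-o_P(1)$. By (5), we have $Y_{k-1}^k/\alpha=o_P(1)$. Hence
$$\min\{Z^k/s_k,\ Y_k^k\}\ge\frac{s_k}{1+\epsilon}-o_P(1).$$
Since $s_k^2/(1+\epsilon)=t_k$ and $s_k/(1+\epsilon)>3/8>\alpha$, this proves (6) for $k$.

**iv.) The contradiction.** By (5), type $K+1$ has truthful utility at most $1+Z^{K+1}=1+o_P(1)$. By imitating type $K$, it obtains
$$\min\{NZ^K,\ 1-1/N+Z^K\}\ge1+t_K-o_P(1),$$
where we use (6) and $t_K>0$. Since $t_K>\epsilon$, the bound on exploitability fails for large $R$. ∎

*Proof of Theorem 1.* Proposition 1 gives the lower bounds on the frontiers. In (1), take $T=L$ and $N=L^2$, and let $L\to\infty$. This gives $\alpha_{\mathsf{Cap}}(\epsilon)\le\epsilon$. A mechanism on a larger class restricts to $\mathsf{Cap}$ with the same guarantees, so the same upper bound holds for $\mathsf{Sep}$ and $\mathsf{Con}$. Proposition 2 covers the remaining case. ∎

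## B PROOFS FOR THE BASELINES

### B.1 Proof of Theorem 3

By (2) and Lemma 1, truthful utility under PA is at least $e^{-c_i^\star}u_i^\star\ge u_i^\star/e$.

Under any report, agent $i$ receives $y=e^{-c_i(a')}a'$, where $a'$ is its PF bundle for that report. By (2),
$$c_i(y)\le c_i(a')e^{-c_i(a')}\le1/e .$$
Lemma 1 and the inequality $1+t\le e^t$ now bound the ratio of $u_i(y)$ to truthful utility by
$$e^{c_i^\star}\big(1+1/e-c_i^\star\big)\le e^{1/e}.$$

For tightness, we adapt the cake-cutting example of Bei et al. (2023). Take one resource with budget $N$, and let all weights and values be 1. Agents $2,\dots,N$ have demand $N$. If agent 1 reports demand $x\le1$, it receives $x(1-x/N)^{N-1}$. Let its true demand be $h=(1-1/N)^{N-1}$. Reporting demand 1 gives it exactly $h$, which multiplies its utility by $(1-h/N)^{-(N-1)}$. This tends to $e^{1/e}$. ∎

### B.2 Proof of Corollary 1

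Cut the cake at all reported breakpoints, treat the intervals as resources with linear utilities, and run $\mathrm{EC}_\epsilon$ or PA. A misreport may change the partition, so we need to check that the bounds survive.

For a piece $Y$, define $c_i(Y)$ by letting the other agents divide its complement. This quantity depends only on $Y$ and on the other reports. In any partition on whose intervals their densities are constant, it equals the externality of the vector of lengths of $Y$.

Consequently, every piece obtainable by a misreport has externality at most $\epsilon$ under $\mathrm{EC}_\epsilon$, and at most $1/e$ under PA, when viewed as a bundle in the truthful partition. Proposition 1 and the upper bound in Theorem 3 use nothing else about misreports, so both carry over. Theorem 4.3 of Bei et al. (2023) gives the matching lower bound $e^{1/e}$ on the incentive ratio of PA in cake cutting. ∎
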